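\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{array}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\VM}{VMCAP}
\DeclareMathOperator{\LP}{LP}

\begin{document}

\title{The size of closed-form capacity formulas for multi-NUMA virtual machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of multi-NUMA virtual machines that still fit on a server has a short closed form for the topologies in use today.
We study how long such formulas must be in general.
A formula is an expression tree over addition, subtraction, minimum, maximum, conditionals, and multiplication and rounded division by constants, and it must be exact for all capacities.
For 2-NUMA VMs on hosts with $n$ nodes and treewidth at most $k\leqslant n^{1/2-\varepsilon}$, the worst-case size is $n^{\Theta(k)}$.
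A minor-closed class of hosts has polynomial formulas for these VMs exactly when its treewidth is bounded, and otherwise needs size $2^{\Omega(n^{1/3})}$.
For every fixed connected VM topology with three or more nodes, the worst-case size is $2^{\Theta(n)}$ already on hosts whose degree and treewidth are bounded by a suitable constant, and $2^{O(n\log n)}$ suffices on all hosts.
The upper bounds are explicit constructions, and the lower bounds need no complexity assumption.
\end{abstract}

\section{Introduction}

A large server consists of several NUMA nodes, each with its own cores and memory, and the links between them form a graph.
A large virtual machine (VM) has a NUMA graph of its own, which must be embedded into the graph of the server.
Schedulers and cluster optimizers repeatedly need to know how many more VMs of one flavor a partly filled server can take.

Gudkov, Ponomareva and Pospelov \cite{gpp} call this number $\VM$ and derive closed forms for seven practical pairs of graphs.
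They close by asking whether such formulas can be derived automatically.
They conjecture that this is possible for 2-NUMA VMs, and expect manual derivation to remain preferable because automatic formulas may be huge.

That some formula always exists follows from classical results \cite{schrijver,bj}.
The substance of the question is therefore size: which topologies have short formulas, and can ingenuity beat a mechanical procedure?
We obtain the following answers.
\begin{itemize}
\item For 2-NUMA VMs, a mechanical procedure gives size $n^{O(k)}$ on hosts of treewidth $k$.
      For $k\leqslant n^{1/2-\varepsilon}$, no derivation improves the worst-case exponent by more than a constant factor.
\item For the same VMs, bounded treewidth is the exact condition for a minor-closed class of hosts to have polynomial formulas.
\item No larger connected VM topology behaves this way.
      Each one needs exponential formulas on some hosts of bounded degree and treewidth, where a mechanical procedure again matches the worst-case exponent up to a constant factor.
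\end{itemize}
The lower bounds concern expressions written out in full and valid for arbitrarily large capacities.
They do not exclude short programs that reuse intermediate values.

\section{Formal definition}\label{sec:formal}

Let $G$ be the host (pNUMA) graph, with $n$ vertices and capacities $b\in\mathbb{Z}_{\geqslant0}^{V(G)}$.
Let $g$ be the connected VM (vNUMA) graph, with $q\geqslant2$ vertices.
A \textit{copy} is a subgraph of $G$ isomorphic to $g$, not necessarily induced.
Let $A$ be the $n\times N$ matrix whose columns are the incidence vectors of the vertex sets of copies.
We write $|x|$ for the sum of the entries of $x$, and $x^+$ for its positive part. Then
\begin{align}
\VM(G,g,b)=\max\{|x| : Ax\leqslant b,\ x\in\mathbb{Z}_{\geqslant0}^N\}.
\end{align}

\begin{definition}
A formula is a tree whose leaves are capacities $b_v$ or integer constants.
Its inner nodes are binary $+$, $-$, $\min$ and $\max$, multiplication by a nonzero integer constant, $\lfloor\cdot/c\rfloor$ for a positive integer constant $c$, and the conditional ``if $X\geqslant0$ then $Y$ else $Z$''.
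Its size is the number of nodes.
$L(G,g)$ is the least size of a formula equal to $\VM(G,g,b)$ for all $b$.
\end{definition}

This language expresses all the closed forms of \cite{gpp}.
Our upper bounds will not use the conditional.

\begin{theorem}\label{thm:edge}
Let $g=K_2$.
\begin{enumerate}
\item[(a)] Every host of treewidth at most $k$, $k\geqslant1$, has $L(G,K_2)\leqslant n^{O(k)}$.
For fixed $\varepsilon>0$ and $1\leqslant k\leqslant n^{1/2-\varepsilon}$, some bipartite host with at most $n$ vertices, degree at most three and treewidth at most $k$ has $L(G,K_2)\geqslant n^{\Omega(k)}$.
\item[(b)] The $m\times m\times3$ mesh has $L(G,K_2)=2^{\Theta(m)}$.
The hypercube with $n$ vertices has $L(G,K_2)\geqslant2^{\Omega(\sqrt n)}$.
\item[(c)] A minor-closed class of hosts has formulas of polynomial size if its treewidth is bounded.
Otherwise its hosts with at most $n$ vertices need size $2^{\Omega(n^{1/3})}$ in the worst case.
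If the class excludes some graph, size $2^{O(\sqrt n)}$ suffices.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:other}
Fix a connected $g$ with $q\geqslant3$.
Every host has $L(G,g)\leqslant2^{O(n\log n)}$.
There is a constant $d_g$ such that, for every fixed $d\geqslant d_g$, the maximum of $L(G,g)$ over hosts with at most $n$ vertices and with degree and treewidth at most $d$ is $2^{\Theta(n)}$.
\end{theorem}

The lower bounds use the linear relaxation, which by duality equals
\begin{align}\label{eq:lp}
\LP(b)=\min\{b\cdot y : y\geqslant0,\ A^{\top}y\geqslant\mathbf 1\}.
\end{align}
A \textit{curve} is a vector $b(t)$ of rational polynomials of degree at most two, nonnegative on $[0,1]$.
Its \textit{number of pieces} is the least number of intervals, possibly single points, that partition $[0,1]$ so that $\LP(b(t))$ agrees with a polynomial at the rational points of each.

\begin{lemma}\label{lem:pieces}
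There is an absolute constant $C$ such that every curve has at most $(2L(G,g))^{C}$ pieces.
\end{lemma}

The proof is in Appendix \ref{app:linear}.
Appendix \ref{app:products} shows that if products of arbitrary subformulas are also allowed, each of our lower bounds $2^{\Omega(E)}$ survives as $2^{\Omega(\sqrt E)}$.

The next three sections prove Theorem \ref{thm:edge}, and the two after them prove Theorem \ref{thm:other}.

\section{\texorpdfstring{$\VM(G,K_2,b)$ for arbitrary $G$}{VMCAP(G, K2, b) for arbitrary G}}\label{sec:upper2}

Write $\nu=\VM(G,K_2,b)$.
The Tutte--Berge formula for $b$-matchings \cite[Ch.~31]{schrijver} states that
\begin{align}\label{eq:tb}
\nu=\min_{U\subseteq V(G)}\Big(b(U)+\sum_{K}\lfloor b(K)/2\rfloor\Big),
\end{align}
where $K$ ranges over the components of $G-U$ that contain an edge.
It has size $2^{O(n)}$.
Evaluating it across a separator of size $k$ means enumerating the partitions of the separator into components, which loses a factor $\log k$ in the exponent.
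We avoid this by replacing connectivity with a game about parities.

Call $y\in\{0,1,2\}^{V(G)}$ a \textit{cover} if $y_u+y_v\geqslant2$ on every edge.
For a parity $\pi\in\{0,1\}$ let $b_v[\pi]=\pi+2\lfloor(b_v-\pi)/2\rfloor$, the largest integer of that parity not exceeding $b_v$.
For a cover $y$ and an edge set $F$ put
\begin{align}\label{eq:phi}
\Phi(y,F)={}&\sum_v y_v\,b_v[\deg_F(v)\bmod2]\notag\\
&-\sum_{uv\in F}(y_u+y_v-2).
\end{align}

\begin{lemma}\label{lem:saddle}
For every $b$ there are a cover $y^*$ and an edge set $F^*$ such that
$\Phi(y^*,F)\leqslant2\nu\leqslant\Phi(y,F^*)$ for all covers $y$ and all edge sets $F$.
\end{lemma}

\begin{proof}
Let $x$ be an optimal placement, $d_v$ its load at $v$, and $F^*$ the set of edges it uses an odd number of times.
Then $d_v\leqslant b_v[\deg_{F^*}(v)\bmod 2]$, and so
\[
2\nu=\sum_v y_vd_v-\sum_{uv}(y_u+y_v-2)x_{uv}\leqslant\Phi(y,F^*).
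\]

Let $U$ attain \eqref{eq:tb}.
Set $y^*=2$ on $U$, $y^*=1$ on the components $K$, and $y^*=0$ elsewhere.
Then $\sum_v y^*_vb_v$ exceeds $2\nu$ by the number of components with $b(K)$ odd.
Take any $F$ and one such $K$.
If some $v\in K$ has $\deg_F(v)\not\equiv b_v \pmod 2$, its term in \eqref{eq:phi} loses one.
Otherwise the $F$-degrees in $K$ have an odd sum, so an edge of $F$ joins $K$ to $U$ and contributes $-1$.
Distinct components yield distinct losses, and no term gains.
\end{proof}

Since the game has a saddle point, the players may reveal their choices in any order, in particular one separator at a time.

\begin{lemma}\label{lem:derive}
Let $G$ have $e\geqslant1$ edges, and let $\tau(z)$ be the largest treewidth of a subgraph with at most $z$ edges. Then
\begin{align}\label{eq:sum}
\log L(G,K_2)=O\Big(\sum_{0\leqslant i\leqslant\log_{3/2}e}\tau\big((2/3)^ie\big)\Big).
\end{align}
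\end{lemma}

\begin{proof}
A \textit{state} of an edge set $H$ consists of a set $D\subseteq V(H)$ together with values $y_v$ and parities $\pi_v$ for $v\in D$.
It is \textit{admissible} if the values extend to a cover of $H$ and the parities are the degree parities of some $F\subseteq H$.
These two conditions do not depend on each other or on $b$.
Let $\Phi_H$ be \eqref{eq:phi} for $H$, with the vertices of $D$ omitted from the first sum.

We define a formula $\Psi_H$ for each admissible state.
For a single edge it is $\min_y\max_F\Phi_H(y,F)$, over the choices consistent with the state.
Otherwise split $H$ into edge sets $H_1,H_2$ of size at most $\frac23|H|$ whose common vertex set $S$ has at most $\tau(|H|)+1$ elements.
A balanced edge of a branch decomposition provides such a split \cite{rs10}. Put
\begin{align}\label{eq:rec}
\Psi_H=\min_{y}\max_{\pi^1,\pi^2}\Big(\sum_{v\in S\setminus D}y_v\,b_v[\pi^1_v\oplus\pi^2_v]+\Psi_{H_1}+\Psi_{H_2}\Big).
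\end{align}
Here $y$ assigns values to $S\setminus D$, and $\pi^1,\pi^2$ assign parities to $S$, with $\pi^1\oplus\pi^2=\pi$ on $S\cap D$.
The state of $H_i$ lives on $(D\cup S)\cap V(H_i)$ and uses the parities $\pi^i$ on $S$ and $\pi$ elsewhere.
Only choices that make both states admissible are listed.

We claim that any $y$ and $F$ consistent with the state satisfy
\[
\min_{y'}\Phi_H(y',F)\leqslant\Psi_H\leqslant\max_{F'}\Phi_H(y,F'),
\]
where $y'$ and $F'$ are also consistent with it.
This is clear for one edge.
For the right inequality, let the minimum in \eqref{eq:rec} follow $y$, apply induction to both parts, and take the union of the two maximizing edge sets.
For the left one, let the maximum follow the parities of $F\cap H_1$ and $F\cap H_2$, apply induction, and join the two minimizing covers, which agree on $S$.

For $H=E(G)$ and $D=\emptyset$, Lemma \ref{lem:saddle} now gives $\Psi_H=2\nu$, and it remains to halve.
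Formula \eqref{eq:rec} lists at most $12^{|S|}$ choices, which yields \eqref{eq:sum}.
\end{proof}

For treewidth $k$ the sum is $O(k\log n)$.
If $e=O(n)$ and $\tau(z)=O(\sqrt z)$, it is $O(\sqrt n)$.
Both conditions hold when a fixed minor is excluded \cite{ast,mader}.
They also hold for the three-layer mesh, whose subgraphs project at most three-to-one onto planar graphs.
This proves all upper bounds of Theorem \ref{thm:edge}.

\section{\texorpdfstring{$\VM(G,K_2,b)$ for bipartite $G$}{VMCAP(G, K2, b) for bipartite G}}\label{sec:bip}

We build hosts whose optimal vertex cover spells out the first $K$ binary digits of $t$.
Each digit depends on all earlier ones, which seems to require treewidth about $K$.
We keep the treewidth small by recomputing the earlier digits in disjoint parts of the host.

Consider a polynomial in Boolean variables,
\begin{align}\label{eq:quad}
Q_t(x)=\sum_i w_i(t)x_i+\sum_{ij}c_{ij}x_ix_j,\qquad c_{ij}>0,
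\end{align}
with rational coefficients and affine $w_i$.
A bipartite host, with sides called even and odd, \textit{realizes} $Q_t$ if it consists of the following parts.
Each variable has its own tree $P_i$ with at least one edge.
Each product $x_ix_j$ has a \textit{helper} vertex, adjacent to one even vertex of $P_i$ and one even vertex of $P_j$.

\begin{lemma}\label{lem:realize}
A host that realizes $Q_t$ has a curve with $\LP(b(t))=\mathrm{const}-\max_xQ_t(x)$.
\end{lemma}

\begin{proof}
Give each helper the capacity $c_{ij}$.
Give each tree vertex $W$ times its degree in its tree, and subtract $w_i(t)$ at one even vertex of $P_i$.
Since the host is bipartite, $\LP$ is the least weight of a vertex cover.
Taking both ends of a tree edge costs an extra $W$.
Hence, for large $W$, an optimal cover contains exactly the even vertices of $P_i$, which we record as $x_i=1$, or exactly the odd ones.
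A helper can be left out precisely when $x_ix_j=1$.
The weight is thus $W\sum_i|E(P_i)|+\sum c_{ij}-Q_t(x)$.
\end{proof}

Our variables come in pairs $(x,\bar x)$, and each pair has an \textit{index} $j\in\{1,\dots,K\}$.
Several pairs may share an index, and every index occurs.
A pair of index $j$ \textit{reads} one pair $(x_i,\bar x_i)$ of each index $i<j$.
It contributes to $Q_t$ the amount
\begin{align}\label{eq:digit}
&\gamma^j\,x\Big(t-2^{-j}-\sum_{i<j}2^{-i}(1-\bar x_i)\Big)\notag\\
&\qquad+\gamma^j\,\bar x\Big(2^{-j}-t+\sum_{i<j}2^{-i}x_i\Big).
\end{align}
All products have positive coefficients, as \eqref{eq:quad} requires.
The \textit{test points} are the $2^K$ odd multiples of $2^{-K-1}$ in $[0,1]$.

\begin{lemma}\label{lem:digits}
For small rational $\gamma>0$, the function $\max_xQ_t(x)$ has at least $2^K$ distinct affine pieces.
\end{lemma}

\begin{proof}
There are finitely many assignments and test points.
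So for small $\gamma$, a maximizer at a test point first maximizes the contributions of index $1$, then those of index $2$, and so on.
Let $t_i$ be the $i$-th binary digit of $t$, and suppose that all pairs of each index $i<j$ equal $(t_i,1-t_i)$.
The two brackets in \eqref{eq:digit} are then opposite and nonzero, and the first is positive exactly when $t_j=1$.
Hence every pair of index $j$ equals $(t_j,1-t_j)$.
The maximizer is therefore unique at each test point, and different test points have different maximizers.
Uniqueness makes the corresponding affine functions distinct, and each is optimal near its test point.
\end{proof}

\begin{lemma}\label{lem:tree}
For all $r,h\geqslant1$ there is a bipartite host with $O(r^22^h)$ vertices, degree at most three and treewidth at most $4r$ that has a curve with at least $2^{rh}$ pieces.
\end{lemma}

\begin{proof}
A \textit{block} of level $\ell$ consists of $r$ pairs, with indices $(\ell-1)r+1,\dots,\ell r$.
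Start with one block of level $h$.
Recursively give each block of level $\ell$ its own child blocks of levels $1,\dots,\ell-1$.
This produces a tree of $2^{h-1}$ blocks.
A pair reads the earlier pairs of its block and all pairs of the child blocks, which supplies each smaller index once.
There are $O(r^22^h)$ products in total.

Realize the polynomial using paths $P_i$, with at most one helper at each even vertex.
Along each path, place first the helpers leading to the parent block, then those inside the block, and then those leading to each child in turn.
Within each of these groups use one common order on all paths.
Lemmas \ref{lem:realize} and \ref{lem:digits}, with $K=rh$, give the pieces.

To obtain a tree decomposition, sweep the $2r$ paths of a block.
Keep one current vertex on each, advance one edge at a time, and insert a helper when both its neighbors are current.
On reaching the group of a child, start the child's $2r$ paths and sweep both blocks together.
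When the group ends, the child's current vertices separate the rest of its paths and its descendants from everything else, so they can be handled in a separate branch.
Every bag has at most $4r+1$ vertices.
\end{proof}

For $k\geqslant4$ take $r=\lfloor k/4\rfloor$ and the largest $h$ for which the host has at most $n$ vertices.
If $k\leqslant n^{1/2-\varepsilon}$, then $h\geqslant2\varepsilon\log_2n-O(1)$, and Lemma \ref{lem:pieces} gives $L(G,K_2)\geqslant n^{\Omega(k)}$.
For $k<4$, any formula for the $n$-vertex path must mention all $n$ capacities.
This proves Theorem \ref{thm:edge}(a).

For the mesh take a single block with $K=\lfloor m/4\rfloor$ pairs, and number its variables $0,\dots,2K-1$.
Let $P_i$ consist of the line $(2i,*,0)$, the line $(*,2i,2)$ and the point $(2i,2i,1)$.
Put the helper of the product of variables $i<j$ at $(2i,2j,1)$.
These vertices induce a host that realizes $Q_t$, and all other vertices can be given capacity zero.
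Hence $L(G,K_2)\geqslant2^{\Omega(m)}$.

The $a$-dimensional cube has an induced path with $m=\Omega(2^a)$ vertices \cite{ak}.
Every cube of dimension at least $2a+2$ therefore contains the $m\times m\times3$ mesh as an induced subgraph.
This completes Theorem \ref{thm:edge}(b).

\section{\texorpdfstring{$\VM(G,K_2,b)$ for planar $G$}{VMCAP(G, K2, b) for planar G}}

The hosts above have many crossings.
Odd cycles let us remove them, because a non-bipartite host can negate a signal.

\begin{lemma}\label{lem:planar}
For every $K$ there is a planar host with $O(K^3)$ vertices that has a curve with at least $2^K$ pieces.
\end{lemma}

\begin{proof}
Substituting $z=1-y$ in \eqref{eq:lp} shows that $|b|-\LP(b)$ is the maximum of $b\cdot z$ over $z\in[0,1]^{V(G)}$ with $z_u+z_v\leqslant1$ on every edge.
We build the host as a sequence of \textit{units} and multiply the capacities in the $i$-th unit by $\gamma^i$.
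For small $\gamma$, the optimum at each test point is found by optimizing the units in order.
There are two kinds of unit.
Each has a unique optimum, with values in $\{0,1\}$, once the earlier units have such values.

A \textit{gate} is one vertex of capacity $1$.
It takes the value $1$ exactly when all its earlier neighbors are $0$, so it computes their NOR.

The $j$-th \textit{comparator} is a star whose center has capacity $t$ and whose leaves have capacities $2^{-1},\dots,2^{-j}$.
For $i<j$, leaf $i$ is also adjacent to an earlier vertex of value $1-t_i$.
The leaves that are not forced to zero have total capacity $2^{-j}+\sum_{i<j}2^{-i}t_i$.
The optimum takes either all of them or the center, so the center gets the value $t_j$.

Two signals can cross in a planar NOR circuit of constant size \cite{gold,mccoll}.
Indeed, with $w=\mathrm{NOR}(u,v)$, the planar circuit $\mathrm{NOR}(\mathrm{NOR}(u,w),\mathrm{NOR}(w,v))$ computes $u\leftrightarrow v$.
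With $p=(u\leftrightarrow v)$ we then have $(u\leftrightarrow p)=v$ and $(p\leftrightarrow v)=u$.

Before stage $j$, the values $1-t_1,\dots,1-t_{j-1}$ are available in a row along the top of the drawing.
Duplicate each and move the duplicates to the right end by $O(j^2)$ crossings.
Attach the $j$-th comparator above them, and negate its center to extend the row.
After $K$ stages the host is planar and has $O(K^3)$ vertices.
The test points have unique and distinct optima, so they lie on distinct affine pieces.
\end{proof}

A minor-closed class of unbounded treewidth contains all planar graphs \cite{rs5}.
With Lemma \ref{lem:pieces}, this finishes Theorem \ref{thm:edge}(c).

\section{\texorpdfstring{$\VM(G,g,b)$ for arbitrary $G$}{VMCAP(G, g, b) for arbitrary G}}

In this section $g$ is fixed and $f(b)=\VM(G,g,b)$.
Any integer vector $x\geqslant0$ becomes feasible after deleting at most one VM per unit of overload. Hence
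\begin{align}\label{eq:over}
f(b)\geqslant|x|-|(Ax-b)^+|.
\end{align}
This lets us replace feasibility tests by penalties.
We first treat inputs with a small answer.

\begin{lemma}\label{lem:small}
Let $\ell=O(n)$.
There is a formula $h$ of size $2^{O(n\log n)}$ with $h(b)\leqslant f(b)$ for all $b\geqslant0$, and $h(b)=f(b)$ whenever $f(b)<2^\ell$.
If $G$ has bounded degree and treewidth, size $2^{O(n)}$ suffices.
\end{lemma}

\begin{proof}
Replace each $b_v$ by $\min(b_v,2^\ell-1)$.
This cannot increase $f$, and it preserves $f$ when $f(b)<2^\ell$.
Let $\beta_i=\lfloor b/2^i\rfloor-2\lfloor b/2^{i+1}\rfloor$ be the vector of $i$-th bits.
Define $h$ as the maximum of
\begin{align}\label{eq:carry}
\sum_{i=0}^{\ell-1}2^i\Big(|r_i|-\big|(c_i+Ar_i-\beta_i-2c_{i+1})^+\big|\Big)
\end{align}
over digit vectors $r_i\in\{0,1\}^N$ and carry vectors $c_i\in\mathbb{Z}_{\geqslant0}^n$ with $c_0=c_\ell=0$, in finite ranges chosen below.
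For $x=\sum2^ir_i$, the vectors $2^i(c_i+Ar_i-\beta_i-2c_{i+1})$ sum to $Ax-b$.
So \eqref{eq:over} gives $h\leqslant f$.

Conversely, let $x$ be optimal with $|x|<2^\ell$, let $r_i$ be its digits, and put
\[
c_i=\left\lceil\big(A(x\bmod2^i)-(b\bmod2^i)\big)/2^i\right\rceil.
\]
Then $c_i\geqslant0$, $c_0=c_\ell=0$ and $2c_{i+1}\geqslant c_i+Ar_i-\beta_i$.
Thus \eqref{eq:carry} equals $f(b)$.
Moreover, $c_{i,v}$ is at most the number of columns in the support of $x$ that contain $v$.

We may assume that this support has size $\sigma=O(n)$, by the argument of \cite{es}.
If $2^\sigma>\binom{q\sigma+n}{n}$, two disjoint nonempty subsets of the support have the same column sum, and hence the same cardinality.
Shifting multiplicity from one to the other shrinks the support.
It therefore suffices to allow $|r_i|=O(n)$ and $|c_i|=O(n)$.
This leaves $2^{O(n\log n)}$ choices for each $r_i$ and $2^{O(n)}$ for each $c_i$.
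Maximize over the middle carry vector, and write the two halves of the sum recursively.
The recursion has depth $O(\log n)$, and $r_i$ is chosen only at its bottom.
The size is $2^{O(n\log n)}$.

Now let $G$ have bounded degree and treewidth.
Then $N=O(n)$, and we allow all digit vectors and all carries with entries up to a constant.
Form a graph $\Gamma$ on the vertices and columns, in which each vertex and the columns containing it make a clique.
Adding to each bag of a tree decomposition of $G$ the columns that meet it shows that $\Gamma$ has bounded treewidth.
Each scalar term of \eqref{eq:carry} involves one clique of $\Gamma$ and two consecutive values of $i$.

Consider a subproblem with $n'$ elements of $\Gamma$ and $\ell'$ values of $i$.
Maximize over the variables with the middle value of $i$, and over all variables of a balanced separator of the $n'$ elements.
There are $2^{O(n'+\ell')}$ choices.
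Each leaves four independent subproblems, in which both $n'$ and $\ell'$ have shrunk by a constant factor.
The total size is $2^{O(n+\ell)}$.
\end{proof}

We reduce arbitrary inputs to this case by the proximity theorem of \cite{cgst}.
It concerns a feasible, bounded integer program with $N$ variables whose matrix has subdeterminants at most $\Delta$ in absolute value.
Every optimum of the relaxation is then within $N\Delta$, in each coordinate, of an integer optimum.
Here $\Delta\leqslant q^n$ by Hadamard's inequality.
Put $R=Nq^n$ and choose $\ell=O(n)$ with $2^\ell>2NR$.

Each basis of $[A\;I]$ defines a basic solution $\bar x$, which is a rational linear function of $b$.
Let $x^0=(\lfloor\bar x\rfloor-R)^+$. We obtain
\begin{align}\label{eq:general}
f(b)=\max_{\text{bases}}\Big(|x^0|-|(Ax^0\!-b)^+|+h\big((b-Ax^0)^+\big)\Big).
\end{align}
Indeed, each term is at most $f(b)$, by \eqref{eq:over} applied to $x^0$ plus an optimal placement for $(b-Ax^0)^+$.
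For an optimal basis, some integer optimum $x^*$ satisfies $0\leqslant x^*-x^0\leqslant2R$.
Then $Ax^0\leqslant b$ and $f(b-Ax^0)=|x^*-x^0|<2^\ell$, so that term equals $f(b)$.

There are at most $\binom{N+n}{n}$ bases.
This is $2^{O(n\log n)}$ in general and $2^{O(n)}$ for bounded degree.
The upper bounds of Theorem \ref{thm:other} follow.

\section{\texorpdfstring{$\VM(G,g,b)$ for $g\ne K_2$}{VMCAP(G, g, b) for g other than K2}}\label{sec:other}

A copy with three or more vertices imposes a relation among three dual variables.
This is enough to double a number, so a single variable can carry many digits through a narrow host.
The difficulty is that gluing copies of a general $g$ creates unintended copies.
We choose dual weights under which these are all slack.

Consider a \textit{system} of linear constraints on real variables $z$.
Each constraint says that a sum of exactly $q$ variables, with repetitions allowed, is zero or is nonnegative.

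Select vertices $u$ and $c$ of $g$ as follows.
If $g$ is 2-connected, $u$ has minimum degree and $c$ is a neighbor of $u$.
Otherwise let $B$ be an end block of $g$ with the fewest vertices and, subject to that, the fewest edges.
Let $c$ be its cut vertex, and let $u$ have minimum degree among the other vertices of $B$.
A \textit{link} is $g$ together with a new vertex $u'$ that has the same neighbors as $u$.
We call $u,u'$ its \textit{ends} and the other $q-1$ vertices \textit{interior}.

The host has a vertex for each variable and a separate copy of $g$ for each constraint.
The $q$ vertices of that copy correspond to the $q$ summands.
Each is joined to the vertex of its variable by a chain of $q$ links, glued end to end.
Vertices that are not interior to a link are called \textit{joints}.
The \textit{planted} copies are the constraint copies and, in each link, the two copies obtained by deleting an end.

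A cycle that is not inside one link or one constraint copy traverses a whole chain, so it has more than $q$ vertices.
Consequently, every 2-connected subgraph with at most $q$ vertices lies in one link or one constraint copy.

\begin{lemma}\label{lem:weights}
There are weights $y^\circ\geqslant0$, equal to $1/q$ on the joints and positive on the vertex $c$ of each link, such that every planted copy has weight $1$.
Every copy whose vertex set is not that of a planted copy has weight greater than $1$.
\end{lemma}

\begin{proof}
\textbf{Case 1}: $g$ is 2-connected.
In each link give $c$ the weight $1-1/q$ and the other interior vertices weight zero.
A copy that is not a constraint copy lies in a link and omits one vertex $w$.
If $w$ is an end, the copy is planted.
If $w$ is a neighbor of $u$, only $|E(g)|+\deg u-\deg w-1<|E(g)|$ edges remain, which is impossible.
Otherwise the copy contains $c$ and both ends, and its weight is $1+1/q$.

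\textbf{Case 2}: $g$ has a cut vertex.
Let $\beta=|V(B)|$. Since $g$ has two end blocks, $q\geqslant2\beta-1$.
Fix a small $\eta>0$.
In each link, the $q-\beta$ interior vertices outside $B$ get weight zero.
The vertices of $B-\{u,c\}$ get $1/q+q\eta$ if they are adjacent to $u$, and $1/q-\eta$ otherwise.
The vertex $c$ gets the weight that brings the planted copies to $1$, namely
\[
y^\circ_c=(q-\beta+1)/q+O(\eta)>1/2.
\]
A copy that contains the vertices $c$ of two links thus has weight greater than $1$.

Suppose a copy contains no vertex $c$.
Being connected and of order $q$, it contains no vertex of weight zero.
If it consists of joints, it is a constraint copy.
Otherwise it contains both a joint and an interior vertex, and hence an interior neighbor of an end.
Its weight is at least $1+q\eta-(q-1)\eta>1$.

Finally, suppose it contains exactly one vertex $c$.
Its vertices of weight zero belong to the same link.
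So the set $Z$ of its other vertices of positive weight has at least $\beta-1$ elements.
If $|Z|\geqslant\beta$, the weight is at least $1+1/q-O(\eta)>1$.

Let $|Z|=\beta-1$.
The copy then contains all $q-\beta$ vertices of weight zero in this link, and $c$ separates them from $Z$.
Hence $Z\cup\{c\}$ contains an end block of the copy.
By the choice of $B$, that block has vertex set $Z\cup\{c\}$ and at least $|E(B)|$ edges.
It is a single edge or is 2-connected, so it lies in the link.
Thus $Z\cup\{c\}$ is $V(B)\cup\{u'\}$ with one vertex $w\ne c$ removed.
If $w$ is an end, the vertex set of the copy is planted.
If $w$ is a neighbor of $u$, only $|E(B)|+\deg u-\deg w-1<|E(B)|$ edges remain, which is impossible.
Otherwise the weight is $1+\eta$.
\end{proof}

Call a planted copy \textit{forced} if it lies in a link or represents an equation.
Let $\mathcal F$ be the face of the polyhedron in \eqref{eq:lp} on which all forced copies have weight $1$.

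For $y\in\mathcal F$, the two ends of each link have equal values.
So $z=y-1/q$, read at the variable vertices, solves the system.
Conversely, every sufficiently small solution $z$ arises in this way.
Starting from $y^\circ$, add the value of each variable to all joints of its chains, and subtract it from the vertex $c$ of each link in them.
The planted copies satisfy their constraints, and the others stay slack by Lemma \ref{lem:weights}.

\begin{lemma}\label{lem:saw}
For every $K$ there is a host with $O(K)$ vertices, and with degree and treewidth bounded in terms of $g$, that has a curve with at least $2^K$ pieces.
\end{lemma}

\begin{proof}
We use the sawtooth description of a parabola \cite{yar,bhh}:
\begin{align}\label{eq:saw}
0\leqslant a_0\leqslant s,\qquad 0\leqslant a_j\leqslant2\min(a_{j-1},\,s-a_{j-1})
\end{align}
for $j=1,\dots,K$.
This can be written as a system.
The equation $o+\dots+o=0$ supplies a zero for padding, an equation $z+z'=0$ supplies a negative, and $q\geqslant3$ then allows addition.
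We use $O(1)$ auxiliary variables for each $j$, including local copies of $s$ and $o$.
Only consecutive stages interact, so the host has the stated size, degree and treewidth.

For $s=1$ and $a_0=x$, let $\varphi_K(x)$ be the maximum of $\sum_{j=1}^K4^{-j}a_j$.
We claim that $\varphi_K$ is the piecewise linear interpolant of $x(1-x)$ on the grid of multiples of $2^{-K}$.
This holds for $\varphi_0=0$.
Put $\theta=2\min(x,1-x)$.
By induction the slopes of $\varphi_{K-1}$ are at least $-1$, so
\[
\varphi_K(x)=\max_{0\leqslant a\leqslant\theta}\frac{a+\varphi_{K-1}(a)}4=\frac{\theta+\varphi_{K-1}(\theta)}4.
\]
The claim follows from $x(1-x)=(\theta+\theta(1-\theta))/4$.

Let $\delta=4^{-K}/16$ and
\[
\Theta_t(z)=(2t-1)a_0+\sum_{j=1}^K4^{-j}a_j-(t^2-\delta)s.
\]
For $s=1$, the maximum of $\Theta_t$ is the maximum of $\delta-(x-t)^2$ over grid points $x$.
The solutions form a cone, and $s=0$ forces $\Theta_t=0$.
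Therefore $M(t)=\max_{y\in\mathcal F}\Theta_t(z)$ is positive at every grid point and zero on the middle half of every grid cell.

Let $b(t)$ be $W$ times the sum of the incidence vectors of the forced copies, minus the coefficients of $\Theta_t$ at the variable vertices.
For large $W$ this is a curve.
The polyhedron has finitely many vertices, so for large $W$ the minimum in \eqref{eq:lp} is attained on $\mathcal F$ for all $t\in[0,1]$. Hence
\[
\LP(b(t))=b(t)\cdot y^\circ-M(t).
\]
The middle half of each cell shares an interval of positive length with some piece.
The polynomial of that piece is $b(t)\cdot y^\circ$, so the piece contains no grid point.
Different cells thus give different pieces.
\end{proof}

Lemma \ref{lem:pieces} now gives $L(G,g)\geqslant2^{\Omega(n)}$, which completes Theorem \ref{thm:other}.

\section{Related work}

Closed forms for $\VM$ were introduced in \cite{gpp}, for specific small hosts and for complete and complete bipartite ones.
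Blair and Jeroslow \cite{bj} showed that the value function of any integer program can be built from linear functions, extrema and rounding.
Formula \eqref{eq:general} combines the known proximity and sparsity bounds \cite{cgst,es} with a recursion on binary digits, similar in spirit to the algorithm of Jansen and Rohwedder \cite{jr}.

Counting pieces along a line is an established source of lower bounds.
Mulmuley \cite{mul} used it for parallel algorithms without bit operations, Telgarsky \cite{tel} for neural networks, and Hrube\v{s} and Yehudayoff \cite{hy} for monotone formulas.
Lemma \ref{lem:pieces} adapts it to unbalanced formulas with rounding and conditionals, using Brent's decomposition \cite{brent}.

The closest earlier construction is Carstensen's parametric minimum cut with exponentially many breakpoints \cite{car}.
The single-block case of Section \ref{sec:bip} is of the same kind, and her example already leads to long formulas for some bipartite hosts.
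For bounded treewidth, Fern\'andez-Baca and Slutzki \cite{fbs} proved polynomial upper bounds on the number of breakpoints.
To our knowledge, the tight dependence of formula size on treewidth, the planar lower bound and the result for all larger $g$ are new.
Simulating a circuit by geometrically decreasing capacities goes back to \cite{gss}.
The use of end blocks and duplicated vertices follows the NP-hardness proof for $g$-factors by Kirkpatrick and Hell \cite{kh}.
Lemma \ref{lem:weights} supplies the control over fractional packings that is needed here.

Programs that reuse intermediate values can be much shorter than formulas.
Hertrich and Sering \cite{hs} gave branch-free programs of polynomial size for maximum flow, which cover $\VM(G,K_2,b)$ on bipartite hosts.
Such programs were recently obtained for weighted matching as well \cite{vef}.
Lower bounds for programs are known under monotonicity or convexity restrictions \cite{hl,hst}.
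Our bounds permit subtraction.
For programs over our operators they limit the depth, which must be $\Omega(\log L(G,g))$.

\section{Conclusion}

Capacity formulas can be derived mechanically, and in the regimes of Theorem \ref{thm:edge}(a) and of the bounded-treewidth part of Theorem \ref{thm:other}, the worst-case exponent is optimal up to a constant factor.
Among connected VM topologies with at least two nodes, $K_2$ is the only one for which bounded treewidth of the host guarantees polynomial formulas.

Three gaps remain.
For $K_2$ on unrestricted hosts, the worst-case size lies between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$.
On planar hosts it lies between $2^{\Omega(n^{1/3})}$ and $2^{O(\sqrt n)}$.
For larger $g$ on unrestricted hosts, our exponents differ by a factor of $\log n$.

\section{Appendix}

\subsection{Pieces of a formula}\label{app:linear}

We first make rounding exact.
Consider rational polynomials in a symbol $T$ that have an integer constant term, ordered by their behavior as $T\to\infty$.
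Define
\[
\lfloor p/c\rfloor=(p-p(0))/c+\lfloor p(0)/c\rfloor.
\]
For rational $b\geqslant0$, evaluating a formula symbolically at $Tb$ agrees with evaluating it on integers at $T=j!$, for all large $j$.
Rounding down a basic solution shows that $\VM$ and $\LP$ differ by at most $n$.
Hence, for a correct formula, the coefficient of $T$ in the result is $\LP(b)$.
We evaluate at $Tb(t)$ for rational $t$.

\begin{proof}[Proof of Lemma \ref{lem:pieces}]
All values lie in $\Lambda=\mathbb{Q}T+\mathbb{Z}$.
Call a function of $t$ \textit{simple} if it equals $r(t)T+z$, where $r$ is a rational polynomial of degree at most two and $z$ is an integer constant.
Comparing two simple functions splits an interval into at most five parts with constant outcome.
The \textit{cost} of a formula is the least number of intervals partitioning $[0,1]$ on each of which it is simple.
It suffices to bound the cost polynomially in the size.

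A \textit{context} is a formula in which one leaf is replaced by a variable $x\in\Lambda$.
For fixed $t$, each operator is nondecreasing or nonincreasing in any one argument.
This includes the test of a conditional, which gives a single step.
Every context is therefore monotone in $x$.

Call a context \textit{simple} on an interval if there it has the form
\[
\begin{cases}
\alpha(t), & x<p(t),\\
\psi_t(x), & p(t)\leqslant x<p'(t),\\
\alpha'(t), & x\geqslant p'(t).
\end{cases}
\]
Here $\alpha,\alpha'$ are simple, and $p\leqslant p'$ are simple or infinite.
The map $\psi$ is a fixed composition of additions of simple functions, multiplications by nonzero constants and rounded divisions by constants.
Such a map sends simple functions to simple functions.
It also pulls a half-line with a simple endpoint back to a half-line with a simple endpoint, as one checks for each of the three operations.
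Define the cost of a context in the same way as for a formula.

A single operator whose other arguments are simple gives a context that is simple on $O(1)$ subintervals.
Substituting a simple function into a simple context gives a function that is simple on $O(1)$ subintervals.

The same holds for the composition of two simple contexts.
Since the inner one is monotone, the three ranges of the outer one pull back to three consecutive intervals of $x$.
The composition is constant on the first and the last.
If the middle one meets a constant range of the inner context, it contains that whole range, and the interval beyond it on that side is empty.
So the composition again consists of a constant range, a range governed by the composite of the two maps $\psi$, and another constant range, any of which may be empty.
Its thresholds and constants are selected from $O(1)$ simple functions by $O(1)$ comparisons of simple functions.

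Each of these assembly steps thus has cost at most a constant times the total cost of its parts.
Let $P(s)$ and $P'(s)$ be the largest costs of formulas and contexts with at most $s$ nodes, not counting $x$.
In a formula of size $s$, take the lowest node whose subtree has more than $s/2$ nodes.
The context above it and its arguments have size at most $s/2$, so
\[
P(s)=O\big(P(s/2)+P'(s/2)\big).
\]
In a context, take the lowest such node on the path to $x$.
The contexts above and below it have size at most $s/2$, so
\[
P'(s)=O\big(P'(s/2)+P(s)\big).
\]
Together these give $P(s)\leqslant(2s)^C$.
\end{proof}

\subsection{Formulas with products}\label{app:products}

\begin{lemma}
If a formula of size $s\geqslant2$ that may also multiply subformulas computes $\VM(G,g,\cdot)$, then every curve has at most $2^{O(\log^2s)}$ pieces.
\end{lemma}

\begin{proof}
Values are now piecewise polynomials in $T$ and $t$.
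Their degree in $t$ is at most $2s$, and their coefficient of $T^0$ is an integer constant.
Let $P(s)$ be the largest number of such pieces for size at most $s$.

Follow the path from the root that always enters a largest argument.
The formulas hanging off this path have size at most $s/2$.
Hence $O(sP(s/2))$ intervals suffice to make all of them fixed polynomials.
On one such interval, the value of a path node is determined by the nearest operator at or below it that selected an argument off the path, and by which argument it selected.
If there is no such operator, the value is determined by the leaf.
So it is one of $O(s)$ fixed polynomials.

All comparisons on the path are thus signs of $O(s^2)$ fixed polynomials.
The sign of each nonzero one is constant between the at most $2s$ roots of its leading coefficient in $T$.
This gives $P(s)\leqslant s^{O(1)}P(s/2)$, and the bound follows.
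\end{proof}

\end{document}
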